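# The Least Sensitivity of an Average of Directions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averages of directions, such as a mean time of day, are awkward to release with differential privacy: one record can reverse the circular mean, however many records there are. We ask how much of this sensitivity the best choice of average can remove, and we answer exactly. Call a deterministic, order-independent average on the unit sphere in $\mathbb R^n$ *faithful* if, for tightly clustered data, it points into the hemisphere of the cluster. For $N\ge n/2$ records, the least Euclidean sensitivity of a faithful average to the replacement of one record is

$$\sqrt{\frac{2(n+1)}{\lfloor (n+1)^2/4\rfloor}}.$$

This is an angle of $120^\circ$ on the circle, $90^\circ$ on the globe, and about $\sqrt{8/n}$ radians in high dimensions. For adding or removing a record, among datasets with at least $n$ records, the value is $2/\sqrt n$. Once $N$ exceeds a threshold exponential in $n$, both values are attained by averages that *equal* the circular mean whenever the mean resultant length is above a prescribed positive level.

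**CCS Concepts:** Security and privacy → Data anonymization and sanitization; Theory of computation → Theory of database privacy and security.

**Keywords:** directional data; differential privacy; global sensitivity; root lattices

## 1 INTRODUCTION

Wake-up times, compass headings and positions on the Earth are all directions, and the first thing usually reported about them is their average. A standard way to protect such a report is *differential privacy (DP)* [9], with noise calibrated to the *sensitivity* of the statistic. This is the largest change that one record can cause.

Weggenmann and Kerschbaum [20] introduced the von Mises–Fisher (VMF) and Purkayastha mechanisms for this purpose. They also noticed that the circular mean has angular sensitivity $\pi$ even in the central model. A curator holding a million records must therefore add as much noise as an individual holding one, and the central model lost to the local model in their experiments.

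**Problem.** The circular mean flips only when the records nearly cancel. On such data an analyst has little use for its value, and we could redefine it. How small can the sensitivity then be made?

Topology suggests that it cannot be made arbitrarily small, since spheres have no continuous averaging rule [5, 10]. The classical quantitative obstruction [8] even suggests that a jump of more than $90^\circ$ is unavoidable in every dimension. We show that this second prediction fails for all $n\ge3$. The least sensitivity is the minimum distance of a lattice divided by its covering radius, and it tends to zero as the dimension grows.

**Contributions.** Our results are theoretical (Section 3), and we evaluate the resulting formulas in Section 4.

- We determine the *least sensitivity* of a faithful average under replacement, for every dimension and every sample size. We do the same under addition and removal, for datasets of at least $n$ records (Theorem 8).
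- We introduce *staggered rounding*, which rounds $n$ statistics so that adding a record changes at most one of them. It yields an extension theorem: for exponentially large samples, the direction of any Lipschitz vector statistic can be given the sensitivity above by changing it only where the vector is short (Theorem 13). The circular mean shows that the constants are sharp (Corollary 14).
- We consider a *protection radius* as in directional privacy [20]. For averages that equal the circular mean at mean resultant length at least $1/4$, no radius lowers the optimum by more than a factor $\sqrt{1+1/n}$, provided that $N\ge17$ (Theorem 18).
- We obtain the largest concentration with which the VMF and Purkayastha mechanisms can release a faithful average (Corollary 20).

## 2 BACKGROUND

This section fixes notation and collects elementary facts, which are proved in Appendix A.1. Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\mathbb S^{n-1}$ is the unit sphere. For a random vector we write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$.

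### 2.1 Differential privacy

A *dataset* $D$ is a finite multiset of points of $\mathbb S^{n-1}$. We use both common notions of adjacency, with $N\ge1$:

- $\mathcal D_N$ contains the datasets of size $N$. Two are adjacent if they differ by *replacing* one record.
- $\mathcal D_{\ge N}$ contains the datasets of size at least $N$. Two are adjacent if they differ by *adding or removing* one record.

A mechanism $\mathcal M$ is $\epsilon$-DP if $\mathcal M(D)[Z]\le e^\epsilon\mathcal M(D')[Z]$ for all adjacent $D,D'$ and all events $Z$.

**Definition 1.** An *average* is any function $f$ from $\mathcal D_N$ or $\mathcal D_{\ge N}$ to $\mathbb S^{n-1}$. Its Euclidean and angular *sensitivities* are

$$\Delta_2f=\sup_{D,D'\text{ adjacent}}\|f(D)-f(D')\|,\qquad \Delta_\angle f=2\arcsin(\Delta_2f/2).$$

### 2.2 Directional statistics

The *resultant* of $D$ is $S(D)=\sum_{x\in D}x$, and its *mean resultant length* is $\|S(D)\|/|D|$. In every dimension, we call $S(D)/\|S(D)\|$ the *circular mean*. We write $\mu_D$ for the empirical distribution, and EMD for the Earth Mover's Distance with Euclidean cost.

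The distributions $\mathrm{VMF}(u,\kappa)$ and $\mathrm{Pur}(u,\kappa)$ have densities proportional to $\exp(\kappa\,u^\top z)$ and $\exp(-\kappa\arccos u^\top z)$, respectively.

**Fact 2.** *The mechanism $D\mapsto\mathrm{VMF}(f(D),\kappa)$ is $\epsilon$-DP if and only if $\kappa\Delta_2f\le\epsilon$. The mechanism $D\mapsto\mathrm{Pur}(f(D),\kappa)$ is $\epsilon$-DP if and only if $\kappa\Delta_\angle f\le\epsilon$.*

### 2.3 Geometry

**Fact 3 (Normalization).** *If $\|p\|,\|q\|\ge R>0$, then $\big\|p/\|p\|-q/\|q\|\big\|\le\|p-q\|/R$.*

Let $H\subset\mathbb R^{n+1}$ be the hyperplane of vectors whose coordinates, numbered $0,\dots,n$, sum to zero. We identify $H$ isometrically with $\mathbb R^n$ when convenient. The *root lattice* is $A_n=H\cap\mathbb Z^{n+1}$. For $1\le s\le n$, put

$$c_s=e_1+\dots+e_s-\frac{s}{n+1}\mathbf 1,\qquad R_s=\|c_s\|=\sqrt{\frac{s(n+1-s)}{n+1}}.$$

**Fact 4 (Lattice holes).** *Every point of $A_n+c_s$ has norm at least $R_s$. Every point of $\mathbb Z^n+\frac12\mathbf 1$ has norm at least $\sqrt n/2$.*

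The numbers $R_{\lceil n/2\rceil}$ and $\sqrt n/2$ are the covering radii of $A_n$ and $\mathbb Z^n$ [6, Ch. 4].

**Fact 5 (No contraction).** *Let $\Phi:\mathbb S^{n-1}\times[0,1]\to\mathbb R^n$ be continuous, and let $w$ be a fixed vector. If $\Phi(u,0)^\top u>0$ and $\Phi(u,1)^\top w>0$ for all $u$, then $\Phi$ has a zero.*

**Fact 6 (Variance bounds).**

*(a) A random vector with at most $k+1$ values, at mutual distances at most $\Delta$, has variance at most $\frac{\Delta^2}{2}\cdot\frac{k}{k+1}$.*

*(b) Let $g$ be a vector-valued function of independent variables, of which the $i$-th takes at most $k_i+1$ values. If changing one variable moves $g$ by at most $\Delta$, then $\operatorname{Var}g\le\frac{\Delta^2}{4}\sum_ik_i$.*

## 3 AVERAGES OF LEAST SENSITIVITY

We first state the optimum, and then give the lower bound and the constructions that meet it. Afterwards we show that for large samples, agreement with the circular mean costs no further sensitivity. Proofs are in Appendix A.2.

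### 3.1 Faithful averages

A constant function has sensitivity zero, so an average must be tied to the data in some way. We consider a weak and a strong requirement.

**Definition 7.** An average $f$ is *faithful* if there is a $\rho>0$ such that $f(D)^\top u>0$ whenever all records of $D$ lie within distance $\rho$ of $u\in\mathbb S^{n-1}$. For $0<\eta<1$, it is *$\eta$-exact* if it equals the circular mean whenever $\|S(D)\|\ge\eta|D|$.

Every $\eta$-exact average is faithful, with $\rho^2=2(1-\eta)$. Neither notion asks for continuity or rotational symmetry. Define

$$\sigma_{n,N}=\frac{\sqrt2}{R_s}=\sqrt{\frac{2(n+1)}{s(n+1-s)}},\qquad s=\min\{N,\lceil n/2\rceil\}.\tag{1}$$

For $N\ge n/2$ this does not depend on $N$, and we write $\sigma_n$. Thus $\sigma_n^2=8/(n+1)$ for odd $n$, and $\sigma_n^2=8(n+1)/(n(n+2))$ for even $n$.

**Theorem 8 (Least sensitivity).**

*(a) For every $N\ge1$, the minimum of $\Delta_2f$ over faithful averages on $\mathcal D_N$ is $\sigma_{n,N}$.*

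*(b) For every $N\ge n$, the minimum of $\Delta_2f$ over faithful averages on $\mathcal D_{\ge N}$ is $2/\sqrt n$.*

Under replacement, therefore, additional participants help until there are $\lceil n/2\rceil$ of them, and not at all afterwards.

### 3.2 The lower bound

We extend $f$ to fractional histograms by rounding them at random and taking the expectation. Fact 5 produces a fractional histogram where this expectation vanishes. Since $f$ has unit length, its variance there is $1$.

It remains to bound the variance by the sensitivity without losing a constant. Under addition and removal, independent rounding does this. Under replacement, the rounding must preserve the sample size, and we use the *pivotal method* of Deville and Tillé [7] and Srinivasan [18].

**Lemma 9 (Pivotal interpolation).** *Let $Y=\{y\in\mathbb R_{\ge0}^K:\sum_iy_i=N\}$. There are distributions $\mathrm{Piv}(y)$ on $Y\cap\mathbb Z^K$, depending continuously on $y\in Y$, such that $h\sim\mathrm{Piv}(y)$ has the following properties.*

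*(i) We have $\mathbb Eh=y$ and $h_i\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$.*

*(ii) Let $g$ be a vector-valued function on the integer points of $Y$ that vanish wherever $y$ does. If each step $e_i-e_j$ between such points moves $g$ by at most $\Delta$, then*

$$\operatorname{Var}g(h)\le\frac{\Delta^2}{2}\sum_iq_i(1-q_i),\qquad q_i=y_i-\lfloor y_i\rfloor.\tag{2}$$

Equality holds in (2) for $g(h)=h$ and $\Delta=\sqrt2$.

### 3.3 Lattice means

For the upper bound, we let each record cast a vote that moves a lattice point by one step. We then place the origin in a hole of the lattice.

**Definition 10.** The *lattice mean* is $P(D)/\|P(D)\|$, with $P$ as follows. Ties are broken by a fixed rule.

(a) On $\mathcal D_N$, identify $\mathbb R^n$ with $H$. Each record votes for its largest coordinate, and $v(D)\in\mathbb Z^{n+1}$ counts the votes. Let $s$ be as in (1), and let $m\in\{0,\dots,n\}$ be the remainder of $N-s$ modulo $n+1$. Put

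$$P(D)=v(D)-(e_1+\dots+e_m)-\frac{N-m}{n+1}\mathbf 1.$$

(b) On $\mathcal D_{\ge N}$, each record votes for the nearest of the vectors $\pm e_1,\dots,\pm e_n$. Let $P(D)$ be $\frac12\mathbf 1$ plus the sum of the votes.

**Lemma 11.** *The lattice mean on $\mathcal D_N$ has $\Delta_2\le\sigma_{n,N}$, and the one on $\mathcal D_{\ge N}$ has $\Delta_2\le2/\sqrt n$. Both are faithful with $\rho=1/(5(n+1))$, provided that $N\ge n$ in the second case.*

### 3.4 Exact agreement with a given statistic

Lattice means are biased, since a vote retains little of its record. Rounding the resultant instead would remove the bias, but one record could then push all $n$ coordinates across their thresholds together. We prevent this by giving each coordinate its own coarse copy of the histogram, and updating the copies in turn.

For $h\in\mathbb Z_{\ge0}^K$ and $1\le j\le n$, define the $j$-th copy by

$$h^{(j)}_i=n\left\lfloor\frac{h_i+j-1}{n}\right\rfloor.$$

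**Lemma 12 (Staggered rounding).** *Let $\psi_1,\dots,\psi_n:\mathbb Z_{\ge0}^K\to\mathbb R$ have all increments $\psi_j(h+e_i)-\psi_j(h)$ in $[-1/n,1/n]$. Put $z_j(h)=\lfloor\psi_j(h^{(j)})\rfloor$. Then $|z_j(h)-\psi_j(h)|\le K+1$, and*

$$z(h+e_i)-z(h)\in\{0,\pm e_1,\dots,\pm e_n\}.$$

*If all increments are nonnegative, the negative signs do not occur.*

The functions $\psi_j$ need not be linear, so the method applies well beyond the circular mean.

**Theorem 13 (Extension).** *Let $V$ map the distributions on $\mathbb S^{n-1}$ into the unit ball of $\mathbb R^n$, with $\|V(\mu)-V(\nu)\|\le\mathrm{EMD}(\mu,\nu)$. Let $0<\eta<1$ and*

$$N\ge N_0(n,\eta):=5n^2(33/\eta)^{n+1}.$$

*Then there is an average on $\mathcal D_N$ with $\Delta_2\le\sigma_n$, and one on $\mathcal D_{\ge N}$ with $\Delta_2\le2/\sqrt n$, each of which equals $V(\mu_D)/\|V(\mu_D)\|$ whenever $\|V(\mu_D)\|\ge\eta$.*

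Taking $V(\mu)=\int x\,d\mu$ and using Theorem 8 answers our question.

**Corollary 14 (Circular mean).** *For $N\ge N_0(n,\eta)$, the least Euclidean sensitivity of an $\eta$-exact average is $\sigma_n$ on $\mathcal D_N$ and $2/\sqrt n$ on $\mathcal D_{\ge N}$.*

The optimum does not depend on $\eta$. For statistics that are merely continuous, we obtain uniform approximation.

**Corollary 15.** *Let $\Omega$ be an EMD-closed set of distributions, let $T:\Omega\to\mathbb S^{n-1}$ be continuous, and let $\gamma>0$. For all sufficiently large $N$, there are averages with the sensitivity bounds of Theorem 13 such that $\|f(D)-T(\mu_D)\|\le\gamma$ whenever $\mu_D\in\Omega$.*

For example, let $\Omega$ consist of the distributions supported in some closed cap of a fixed angular radius below $\pi/2$. The center of the cap need not be known. On $\Omega$ the Fréchet mean is unique [1], and it is continuous wherever it is unique [12, Lemma 2.1], so the corollary applies.

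With fewer records, we can still round a subset of the coordinates.

**Proposition 16.** *Let $2\le k\le n$ and $N\ge N_0(k,\eta)$. There is an $\eta$-exact average on $\mathcal D_{\ge N}$ with $\Delta_2\le3/\sqrt k$. Its restriction to $\mathcal D_N$ has $\Delta_2\le6/\sqrt k$.*

### 3.5 Variations of the model

**Using only the resultant.** Our construction reads a histogram, although the circular mean depends only on $S(D)$. For $n\ge3$, such extra information is necessary, by the classical obstruction of Dubins and Schwarz [8].

**Proposition 17.** *Let $N\ge2/(1-\eta)$. If an $\eta$-exact average on $\mathcal D_N$ depends only on $S(D)$, then $\Delta_2f\ge\sqrt{2(n+1)/n}$, that is, $\Delta_\angle f\ge\arccos(-1/n)$.*

**Protection radius.** Directional privacy allows us to protect only movements of a record by an angle of at most $r$ [20]. Let $\Delta_2^{(r)}f$ be the sensitivity to such replacements. For the arithmetic mean in Euclidean space, the analogous quantity is proportional to $r$. For directions, shrinking $r$ gains almost nothing.

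**Theorem 18.** *Let $N\ge17$, and let $f$ be a $\frac14$-exact average on $\mathcal D_N$. For every $r>0$,*

$$\Delta_2^{(r)}f\ \ge\ \sqrt{\frac{8}{n+2}}\ \ge\ \frac{\sigma_n}{\sqrt{1+1/n}}.$$

**Ordered records.** Treating the participants unequally gains a factor of less than $\sqrt2$.

**Proposition 19.** *For $N\ge n$, the least Euclidean sensitivity under replacement of a faithful function of ordered $N$-tuples is $2/\sqrt n$.*

### 3.6 Choice of the concentration parameter

Fact 2, Theorem 8 and Corollary 14 immediately give the best calibration of the two directional mechanisms.

**Corollary 20.** *Let $N\ge n/2$. The largest $\kappa$ with which some faithful average on $\mathcal D_N$ can be released under $\epsilon$-DP is*

$$\kappa_{\mathrm{VMF}}=\frac{\epsilon}{\sigma_n},\qquad\kappa_{\mathrm{Pur}}=\frac{\epsilon}{2\arcsin(\sigma_n/2)}.$$

*For $N\ge N_0(n,\eta)$, the average can be chosen $\eta$-exact.*

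The unmodified circular mean allows only $\epsilon/2$ and $\epsilon/\pi$, respectively.

## 4 NUMERICAL COMPARISON

Table 1 evaluates our formulas. No simulation is involved.

**Table 1: Angular sensitivities, for $\eta$-exact averages with $N\ge N_0(n,\eta)$.**

| $n$ | Circular mean | Resultant only (lower bound) | Optimum, replacement | Optimum, add/remove |
|---|---|---|---|---|
| 2 | 180° | 120° | 120° | 90° |
| 3 | 180° | 109.5° | 90° | 70.5° |
| 4 | 180° | 104.5° | 80.4° | 60° |
| 25 | 180° | 92.3° | 32.2° | 23.1° |
| 100 | 180° | 90.6° | 16.2° | 11.5° |

**Results.** Under replacement, the same Purkayastha noise needs two thirds of the original privacy budget on the circle and half of it on the globe. In high dimensions, the budget shrinks by a factor of about $\pi\sqrt{n/8}$. At $\epsilon=5$, the formulas of [20] show that the expected angle of the noise falls from $0.607$ to $0.417$ on the circle, and from $0.922$ to $0.572$ on the globe.

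These are the limits of the two mechanisms when they are applied to a faithful average with a fixed concentration. They are not limits of the central model. A curator can do much better on large, concentrated datasets by perturbing the resultant before normalizing it.

## 5 RELATED WORK

Weggenmann and Kerschbaum [20] showed that the circular mean has sensitivity $\pi$, but did not vary the statistic. Reimherr et al. [16] proved a bound of order $1/N$ for Fréchet means, and Soto et al. [17] and Jiang et al. [13] developed further mechanisms and inference methods. These bounds assume that all records lie in one fixed small ball. Our sensitivities are taken over all datasets on the sphere.

Eckmann [10] and Chichilnisky [5] proved that spheres admit no continuous, symmetric and unanimous mean. Baigent [3] gave a discrete impossibility theorem for rules that preserve relative proximity. Recently, Huckemann and Lytchak [12] showed that Fréchet means on closed manifolds have no continuous selection on any nonempty open set of distributions. These results do not determine the least possible jump.

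The closest quantitative result is that of Dubins and Schwarz [8], who found the least discontinuity of a function from a ball to its boundary that is antipodal on the boundary. Their constant is our $\sigma_{n,1}$, and Proposition 17 is essentially their theorem. It rests on simplices with pairwise close vertices. For $n\ge3$ and $N\ge2$, histograms also form cells whose vertices are not pairwise adjacent, such as octahedra. These cells account for our smaller constant.

Combining a fixed point with the concentration of a Lipschitz function is the method of Azrieli and Shmaya [2] for Lipschitz games. The rounding in Lemma 9 is from [7, 18], and the coupling in its proof is of the kind used by Pemantle and Peres [15]. Shifting grids so that their boundaries avoid each other is an old device, used for instance by Hochbaum and Maass [11]. Vander Woude et al. [19] bound the number of values that a deterministic rounding takes near a point, whereas we control the distance between these values.

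Finally, extending a statistic from well-behaved datasets is a standard technique in DP [4, 14]. Real-valued statistics extend with no increase in sensitivity. To our knowledge, Theorem 13 is the first extension theorem with an optimal sensitivity for sphere-valued statistics.

## 6 CONCLUSION

We have determined the least sensitivity of a faithful average of directions. It is governed by the lattice $A_n$ under replacement and by $\mathbb Z^n$ under addition and removal, and it has order $1/\sqrt n$ once $N\ge n$. For large samples, the optimum is reached by changing the circular mean only on nearly balanced data.

We do not know whether exact agreement needs exponentially many records, although faithfulness needs only linearly many. The exact constant for small protection radii also remains open, within the factor of Theorem 18.

## A SUPPLEMENTARY MATERIAL

### A.1 Proofs for Section 2

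**Proof of Fact 2.** The normalizing constants do not depend on the center. For centers $u\ne u'$, the log-ratio of the VMF densities is $\kappa(u-u')^\top z$, whose maximum is $\kappa\|u-u'\|$. For the Purkayastha densities, the triangle inequality bounds the log-ratio by $\kappa\arccos u^\top u'$, with equality at $z=u$. The densities are continuous, so these maxima are the exact privacy losses. ∎

**Proof of Fact 3.** For the normalized vectors $\hat p,\hat q$, we have $\|p-q\|^2=(\|p\|-\|q\|)^2+\|p\|\|q\|\,\|\hat p-\hat q\|^2$. ∎

**Proof of Fact 4.** A point of $A_n+c_s$ has the form $v-\frac{s}{n+1}\mathbf 1$, where $v$ is an integer vector with sum $s$. Its squared norm is $\sum_jv_j^2-s^2/(n+1)\ge s-s^2/(n+1)=R_s^2$. The second claim holds coordinate by coordinate. ∎

**Proof of Fact 5.** Otherwise $\Phi/\|\Phi\|$ is a homotopy of self-maps of the sphere. By normalized linear interpolation, its two ends are homotopic to the identity and to a constant. But the sphere is not contractible. ∎

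**Proof of Fact 6.** For (a), let $Z'$ be an independent copy of $Z$. Then $\operatorname{Var}Z=\frac12\mathbb E\|Z-Z'\|^2$ and $\Pr[Z\ne Z']\le k/(k+1)$. For (b), reveal the variables one at a time. The increments of the conditional expectation of $g$ are orthogonal. By independence, (a) applies to the $i$-th increment given the past, and bounds its variance by $k_i\Delta^2/4$. ∎

### A.2 Proofs for Section 3

#### A.2.1 Proofs related to the least sensitivity

**Proof of Lemma 9.** *Construction.* If $y$ is integral, let $\mathrm{Piv}(y)$ be the point mass at $y$. Otherwise $y$ has at least two fractional coordinates, and we let $i<j$ be the first two. Move from $y$ in the directions $\pm(e_i-e_j)$ until one of these two coordinates becomes an integer, and call the endpoints $y^\pm$. Write $y=py^++(1-p)y^-$ and set

$$\mathrm{Piv}(y)=p\,\mathrm{Piv}(y^+)+(1-p)\,\mathrm{Piv}(y^-).\tag{3}$$

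Both endpoints have fewer fractional coordinates, so the recursion ends and (i) follows by induction. The procedure ignores integer coordinates, and its decisions depend only on the ordered list of nonzero fractional parts.

*Continuity.* We use induction on $K$, for all totals $N\ge0$. The case $K=1$ is trivial. The set $Z=\{y\in Y:y_1\in\mathbb Z\text{ or }y_2\in\mathbb Z\}$ is a finite union of closed sets on which one coordinate is a fixed integer. On each of them the procedure is the one for $K-1$ coordinates, so $\mathrm{Piv}$ is continuous on $Z$.

Now restrict $(y_1,y_2)$ to a closed unit square of the integer grid. Let $y^\pm\in Z$ be the endpoints of the maximal segment through $y$ in direction $e_1-e_2$ within this cell. They depend continuously on $y$. Equation (3) holds on the whole cell, because a point of $Z$ is itself an endpoint. The weight $p$ is continuous where $y^+\ne y^-$. Where the endpoints meet, both distributions in (3) have the same limit. Hence $\mathrm{Piv}$ is continuous on each of the finitely many cells, and so on $Y$.

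*Variance.* Let $F(y)$ be the expectation of $g$ under $\mathrm{Piv}(y)$. Consider one step of the construction, and put $\tau=q_i+q_j$ and $\ell=\min\{\tau,2-\tau\}$. Relative to $(\lfloor y_i\rfloor,\lfloor y_j\rfloor)$, the coordinates $i,j$ of $y^+$ and $y^-$ are

$$(\tau,0)\text{ and }(0,\tau)\quad\text{if }\tau\le1,\qquad(1,\tau-1)\text{ and }(\tau-1,1)\quad\text{if }\tau>1.$$

In particular, $y^+-y^-=\ell(e_i-e_j)$.

All other fractional coordinates come after $j$. Thus $y^+$ and $y^-$ have the same ordered list of nonzero fractional parts, and we may round both with the same decisions. The two outcomes are then equal or differ by $e_i-e_j$. By (i), they differ with probability $\ell$. Therefore

$$\|F(y^+)-F(y^-)\|^2\le\ell^2\Delta^2=\tfrac12\Delta^2\|y^+-y^-\|^2.$$

Writing $\operatorname{Var}_y$ for the variance under $\mathrm{Piv}(y)$, we get from (3) that

$$\operatorname{Var}_yg=p\operatorname{Var}_{y^+}g+(1-p)\operatorname{Var}_{y^-}g+p(1-p)\|F(y^+)-F(y^-)\|^2.$$

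The same identity holds for the function $h\mapsto h$, whose expectations are $y^\pm$. Induction on the number of fractional coordinates gives $\operatorname{Var}_yg\le\frac12\Delta^2\operatorname{Var}_yh$. By (i), this is (2). ∎

**Proof of Lemma 11.** In case (a), $N-m\equiv s\pmod{n+1}$, so $P(D)\in A_n+c_s$. A replacement moves $P$ by at most $\sqrt2$. In case (b), $P(D)\in\mathbb Z^n+\frac12\mathbf 1$, and adding a record moves $P$ by $1$. Facts 3 and 4 give both sensitivity bounds.

For faithfulness, suppose that all records lie within $\rho$ of $u$.

In case (a), let $M=\max_ju_j$. The numbers $M-u_j$ are nonnegative, their sum is $(n+1)M$, and their squares sum to $(n+1)M^2+1$. Hence $M\ge1/(n+1)$. If a record votes for $j$, then $u_j\ge M-\sqrt2\rho$. Moreover $m\le2N/3$: either $s=N$ and $m=0$, or $s\ge n/2\ge m/2$ and $N\ge m+s$. Thus

$$P(D)^\top u\ge N(M-\sqrt2\rho)-mM\ge N(M/3-\sqrt2\rho)>0.$$

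In case (b), let $M=\|u\|_\infty\ge1/\sqrt n$. Every vote has inner product at least $M-2\rho$ with $u$. Since $|D|\ge n$,

$$P(D)^\top u\ge|D|(M-2\rho)-nM/2\ge|D|(M/2-2\rho)>0.\qquad∎$$

**Proof of Theorem 8.** Lemma 11 gives the upper bounds. For the lower bounds, let $f$ be faithful with radius $\rho$, and put $\Delta=\Delta_2f$.

Triangulate the sphere by finely subdividing the boundary of the cross-polytope and projecting it radially. Let $a_1,\dots,a_K$ be the vertices, and let $\lambda(u)\in\mathbb R^K$ be the barycentric coordinates of $u$. The map $\lambda$ is continuous, and $\lambda(u)$ is a probability vector with at most $n$ nonzero entries. For a fine enough subdivision, $\lambda_i(u)>0$ implies $\|a_i-u\|\le\rho$.

Identify $h\in\mathbb Z_{\ge0}^K$ with the dataset containing $h_i$ copies of each $a_i$. Put

$$\omega(u,t)=(1-t)\lambda(u)+te_1.$$

This vector has at most $n+1$ nonzero entries.

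(a) Let $\Phi(u,t)=\mathbb Ef(h)$ for $h\sim\mathrm{Piv}(N\omega(u,t))$. This map is continuous by Lemma 9. At $t=0$, all records lie within $\rho$ of $u$, so $\Phi(u,0)^\top u>0$. At $t=1$, $\Phi$ is a constant unit vector. By Fact 5, $\Phi$ has a zero, and there $\operatorname{Var}f(h)=1$.

At this zero, the fractional parts $q_i$ sum to an integer $k\le N$, and at most $n+1$ of them are nonzero. By (2) and the Cauchy–Schwarz inequality,

$$1\le\frac{\Delta^2}{2}\Big(k-\sum_iq_i^2\Big)\le\frac{\Delta^2}{2}\cdot\frac{k(n+1-k)}{n+1}\le\frac{\Delta^2}{2}R_s^2.$$

The last step holds because $s$ maximizes $k(n+1-k)$ over the integers $k\le N$. Hence $\Delta\ge\sigma_{n,N}$.

(b) Let $y=N\omega/\|\omega\|_\infty$, and round its coordinates independently and without bias to neighboring integers. The largest coordinate is the integer $N$. So every outcome $h$ lies in $\mathcal D_{\ge N}$, and at most $n$ coordinates are random. The expectation $\Phi=\mathbb Ef(h)$ is the continuous, piecewise multilinear interpolation of $f$, and it has a zero as in (a). There, Fact 6(b) gives $1\le n\Delta^2/4$. ∎

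#### A.2.2 Proofs related to exact agreement

**Proof of Lemma 12.** Each coordinate of $h^{(j)}$ is nonnegative and within $n$ of the corresponding coordinate of $h$. Hence $|\psi_j(h^{(j)})-\psi_j(h)|\le K$, and taking the floor adds at most $1$.

Increasing $h_i$ by one changes $h^{(j)}$ only if $n$ divides $h_i+j$. This happens for exactly one $j$, and that copy increases by $ne_i$. So $\psi_j(h^{(j)})$ changes by at most $1$, and so does its floor. If the increments are nonnegative, neither decreases. ∎

**Proof of Theorem 13.** Put $W(D)=|D|\,V(\mu_D)$ and $W(\emptyset)=0$. If two nonempty datasets differ by one replacement or addition, and the larger has size $M$, then their EMD is at most $2/M$. Hence $V$ changes by at most $2/M$, and $W$ changes by at most $3$.

*Step 1: Discretization.* By the usual volume bound, the sphere has an $(\eta/16)$-net of $K\le(1+32/\eta)^n\le(33/\eta)^n$ points. Move each record to a nearest net point by a fixed rule, and let $h(D)$ be the resulting histogram. Let $G(h)$ be the value of $W$ on the dataset of net points with histogram $h$. Then

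$$\|G(h+e_i)-G(h)\|\le3,\qquad\|G(h(D))-W(D)\|\le\eta|D|/16.$$

*Step 2: Rounding to a lattice.* On $\mathcal D_{\ge N}$, apply Lemma 12 to $\psi_j=G_j/(3n)$, and put

$$P(D)=3n\big(z(h(D))+\tfrac12\mathbf 1\big).$$

Then $\|P\|\ge3n\cdot\sqrt n/2$, adjacent datasets move $P$ by at most $3n$, and $\|P-G\|\le3n\sqrt n\,(K+2)$.

On $\mathcal D_N$, identify $\mathbb R^n$ with $H$, so that $G$ has coordinates $G_0,\dots,G_n$ with sum zero. Apply Lemma 12 to

$$\psi_j(h)=\frac{G_j(h)+3\|h\|_1-3N}{6n},\qquad1\le j\le n.$$

These functions have increments in $[0,1/n]$, and they equal $G_j/(6n)$ on histograms of size $N$. Add the coordinate $z_0=-\sum_{j\ge1}z_j$, so that $z\in A_n$, and put

$$P(D)=6n\big(z(h(D))+c_s\big),\qquad s=\lceil n/2\rceil.$$

Then $\|P\|\ge6nR_s$. Adding a record changes $z$ by $e_j-e_0$ for some $j\in\{0,\dots,n\}$. Two adjacent datasets arise by adding one record each to a common dataset of size $N-1$. Their values of $z$ therefore differ by some $e_j-e_{j'}$, and $P$ moves by at most $6n\sqrt2$.

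The error of $z$ against $G/(6n)$ is at most $K+1$ in each of the coordinates $1,\dots,n$, and at most $n(K+1)$ in coordinate $0$. Since $\|c_s\|\le n+1$, we get $\|P-G\|\le6n(n+1)(K+2)$.

In both models, then, $\|P-G\|\le10n^2(33/\eta)^n\le\eta N/16$. Together with Step 1, this gives

$$\|P(D)-W(D)\|\le\eta|D|/8.\tag{4}$$

By Fact 3, $P/\|P\|$ already has the required sensitivity.

*Step 3: Blending.* Let $t(D)$ be $2\|V(\mu_D)\|/\eta-1$, clipped to $[0,1]$. Define

$$Q=(1-t)P+tW,\qquad f=Q/\|Q\|.$$

If $t=0$, then $Q=P\ne0$. If $t>0$, then $\|W\|>\eta|D|/2$, and $Q\ne0$ by (4). So $f$ is well defined. If $\|V\|\ge\eta$, then $t=1$ and $f=V/\|V\|$.

Let $D,D'$ be adjacent, mark the values at $D'$ with a prime, and let $M$ be the larger size. If $t=t'=0$, Step 2 gives the required bound. Otherwise both $\|V\|$ and $\|V'\|$ are at least $\eta/2-2/N\ge3\eta/8$. By (4), both $\|Q\|$ and $\|Q'\|$ are then at least $\eta N/4$. Furthermore,

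$$Q-Q'=(1-t)(P-P')+t(W-W')+(t'-t)(P'-W').$$

Since $|t-t'|\le4/(\eta M)$, the last term has norm at most $1/2$ by (4). Thus $\|Q-Q'\|\le6n\sqrt2+\frac12\le9n$, and Fact 3 yields

$$\|f(D)-f(D')\|\le\frac{36n}{\eta N}\le\frac2{\sqrt n}\le\sigma_n.\qquad∎$$

**Proof of Corollary 15.** We may assume $\gamma\le1$. The distributions on the sphere form a compact metric space under the EMD. By Tietze's extension theorem and the density of Lipschitz functions, there is a Lipschitz map $U$ from this space to $\mathbb R^n$ with $\|U-T\|\le\gamma/2$ on $\Omega$. On $\Omega$ we then have $\|U\|\ge1/2$ and $\big\|U/\|U\|-T\big\|\le\gamma$. Let $L\ge1$ bound both $\|U\|$ and the Lipschitz constant of $U$. Apply Theorem 13 to $V=U/L$ with $\eta=1/(2L)$. ∎

**Proof of Proposition 16.** Follow the proof of Theorem 13 on $\mathcal D_{\ge N}$, with $W=S$. In Step 1, discretize only the first $k$ coordinates of each record, using an $(\eta/16)$-net of the unit ball of $\mathbb R^k$ with $K\le(33/\eta)^k$ points. Let $G(h)$ be the sum of the net points with multiplicities $h$. Perform Step 2 with $k$ in place of $n$, and append the remaining coordinates of $S(D)$ to $P$.

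Then (4) holds, $\|P\|\ge3k\sqrt k/2$, and $P$ moves by at most $3k+1$. So $P/\|P\|$ has sensitivity at most $3/\sqrt k$. Step 3 applies with the final bound $36k/(\eta N)\le3/\sqrt k$. The claim on $\mathcal D_N$ follows because a replacement is an addition followed by a removal. ∎

#### A.2.3 Proofs related to the variations

**Proof of Proposition 17.** For $k\ge2$, every vector of norm at most $k$ is a sum of $k$ unit vectors. Indeed, the set of such sums is connected and invariant under rotations, and it contains vectors of norms $0$ and $k$.

Write $f=g\circ S$, and let $B$ be the ball of radius $N-2\ge1$ about the origin. Given $p,q\in B$ with $\|p-q\|\le2$, write $p-q=x-x'$ with unit vectors $x,x'$. Then $p-x=q-x'$ is a sum of $N-1$ unit vectors. So $p$ and $q$ are resultants of adjacent datasets, and $\|g(p)-g(q)\|\le\Delta_2f$.

Triangulate $B$ with cells of diameter at most $1$ and with the origin as a vertex. Interpolate $g$ from the vertices by barycentric coordinates. On the boundary, $g(p)=p/\|p\|$, because $N-2\ge\eta N$. Hence Fact 5 applies to the interpolant evaluated at $(1-t)(N-2)u$. It shows that zero is a convex combination of at most $n+1$ unit vectors at mutual distances at most $\Delta_2f$. Fact 6(a) gives the claim. ∎

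**Proof of Theorem 18.** Put $N_2=\lceil N/3\rceil$ and $N_1=N-2N_2$. Then $N_1\ge(N-4)/3>N/4$ and $2N_2-N_1\ge N/3$.

Take the triangulation from the proof of Theorem 8. Choose $\rho$ so small that the vertices of each simplex are within angle $r$ of one another, and that both $N_1$ and $2N_2-N_1$ exceed $N/4+\rho N$. Let $\pm w$ be antipodal vertices, and let $\xi(t)$ be a path from $-w$ to $w$ along edges.

Form a random dataset $D$ from $N_2$ copies of $w$ and two independent histograms

$$h\sim\mathrm{Piv}(N_1\lambda(u)),\qquad h'\sim\mathrm{Piv}(N_2\lambda(\xi(t))).$$

Its resultant is within $\rho N$ of $N_1u+N_2\xi(t)+N_2w$. Thus $S(D)^\top u>N/4$ at $t=0$, and $S(D)^\top w>N/4$ at $t=1$. At both ends, $f$ is therefore the circular mean. By Fact 5, $\Phi(u,t)=\mathbb Ef(D)$ has a zero.

A step within the support of $\lambda(u)$ or of $\lambda(\xi(t))$ moves one record by an angle of at most $r$. These supports have at most $n$ and $2$ points, respectively. With $\Delta=\Delta_2^{(r)}f$, two applications of (2) at the zero give

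$$1=\mathbb E\operatorname{Var}(f\mid h')+\operatorname{Var}\mathbb E(f\mid h')\le\frac{\Delta^2}{2}\Big(\frac n4+\frac24\Big).$$

This is the first inequality. The second follows from the formulas for $\sigma_n^2$ after (1). ∎

**Proof of Proposition 19.** For the upper bound, let $f_j=\pm1/\sqrt n$ according to the sign of the $j$-th coordinate of the $j$-th record, with a fixed sign at zero. A replacement changes at most one coordinate of $f$. If all records are within $\rho<1/(2n)$ of $u$, then $\sqrt n\,f^\top u\ge\|u\|_1-2n\rho>0$.

For the lower bound, take $\omega(u,t)$ from the proof of Theorem 8. Divide $[0,N]$ into consecutive intervals $I_1,\dots,I_K$ of lengths $N\omega_1,\dots,N\omega_K$. Independently for each $i$, let the $i$-th record equal $a_j$ with probability $|I_j\cap[i-1,i]|$. The expectation of $f$ is continuous in $(u,t)$, and it has a zero as before. There are at most $n$ distinct interior division points, so the records take $k_i+1$ values with $\sum_ik_i\le n$. Fact 6(b) gives $1\le n(\Delta_2f)^2/4$. ∎
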